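\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Adaptive Linear Solvers that Revisit Equations]{Nearly Sharp Rates for Adaptive Linear Solvers that Revisit Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive row-action and column-action solvers may return to some equations many times before they have used all of them. We determine, nearly sharply, what this costs in the worst case. Consider Kaczmarz's method or coordinate descent, acting on linearly independent rows or columns whose Gram matrix has condition number at most a fixed $\kappa>1$. Call a stretch of iterations that uses all of them a round. For every $0<\beta<\frac2\pi\arctan\frac{\kappa-1}{2\sqrt\kappa}$ and all large $N$, we construct a system of $O(\log N)$ equations and a round of length $N$ that removes only an $O(N^{-\beta})$ fraction of the squared error each time it is repeated. Conversely, for every $\beta>\frac2\pi\arctan\frac{\kappa+1}{2\sqrt\kappa}$, every round of length $N$ removes an $\Omega(N^{-\beta})$ fraction, in any dimension. Hence the exponent in the classical $O(N^2)$ complexity of essentially cyclic solvers can be lowered for each $\kappa$, but not uniformly in $\kappa$. For $\kappa=100$, the best exponent lies between $1.873$ and $1.876$.
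\end{abstract}

\maketitle

\section{Introduction}
Row-action and column-action solvers touch one row or one column of a linear system at a time, and they leave the order of access to the user. This freedom is often spent on repetition. A solver may keep working on the equations that are in memory, or on those with large residuals, and reach the others only occasionally. Patel, Jahangoshahi and Maldonado \cite{PJM21,PJM22} proposed a common analysis of such solvers, in which the iterations are cut at stopping times and the progress between consecutive times is estimated by an extension of Meany's determinant inequality \cite{Meany,PJM19}. This estimate is unaffected by repetition. However, it can be exponentially small in the dimension, even for a well-conditioned system.

It is natural to ask how far this estimate can be improved when the condition number is bounded. Call a stretch of iterations in which every row is used a round, and let $N$ be its length. If each row is used exactly once, a round removes a fraction of order at least $1/\log^2N$ of the squared error \cite{Oswald,OZ15}; see \cite{YD} for recent refinements, and \cite{SunYe} for slow examples whose condition numbers grow with the dimension. If rows may be repeated, the standard analysis of intermittent or essentially cyclic methods applies the Cauchy--Schwarz inequality to the $N$ steps (e.g., \cite{BB} and \cite[Lemma 3.2]{Hong}). It guarantees a fraction of order $1/N$, and so an iteration complexity of order $N^2$. Estimates that do not involve $N$ depend instead on the number of rows \cite{GT,PJM19}. We know of no published result that locates the truth between $1/\log^2N$ and $1/N$.

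In this work, we show that neither extreme is correct. Suppose that the rows are linearly independent and that their Gram matrix has condition number at most $\kappa>1$. Then, as $N\to\infty$, the worst-case fraction lies between $N^{-\bar\alpha(\kappa)-o(1)}$ and $N^{-\alpha(\kappa)+o(1)}$, where
\begin{equation}
\alpha(\kappa)=\frac2\pi\arctan\frac{\kappa-1}{2\sqrt\kappa}
\qquad\text{and}\qquad
\bar\alpha(\kappa)=\frac2\pi\arctan\frac{\kappa+1}{2\sqrt\kappa}.
\end{equation}
These exponents satisfy $0<\alpha(\kappa)<\bar\alpha(\kappa)<\alpha(\kappa+5)<1$. We do not close the gap between them, but we prove that $\alpha(\kappa)$ is asymptotically exact both as $\kappa\to1$ and as $\kappa\to\infty$. The slow solvers that we construct are deterministic and periodic, and they use one unit-length row per iteration. They need only $O(\log N)$ equations, which is the smallest possible order.

Several ingredients come from other subjects. Fractional powers such as $(1-\omega)^{-\gamma}$, and sublinear exponents that depend on a norm bound, are familiar from conditional bases and the Kreiss matrix theorem \cite{MS,STW,Nikolski}. Long products of projections that move a vector with little loss of norm underlie the divergence examples in \cite{KM}. Testing an iteration against a quadratic form in time is the idea behind integral quadratic constraints \cite{LRP}, and Lemma \ref{lemma-area} uses Young's subdivision argument \cite{Young}.

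We proceed as follows. In \S\ref{section-method}, we describe the solvers and define their worst-case progress. In \S\ref{section-notation}, we fix notation. In \S\ref{section-upper}, we prove the rate of convergence. In \S\ref{section-lower}, we construct the slow solvers. In \S\ref{section-applications}, we apply both results to cyclic and randomized rules and to determinant estimates. In \S\ref{section-conclusion}, we state what remains open.

\section{The Generic Selection Method}
\label{section-method}
Let $Ax=b$ be a consistent system. Following \cite[\S2]{PJM21}, we write Kaczmarz's method and coordinate descent as one recursion,
\begin{equation}\label{recursion}
y_{k+1}=y_k-M'w_k\frac{w_k'My_k}{\norm{M'w_k}_2^2},\qquad y_0\in\row(M),
\end{equation}
where each $w_k$ is a standard basis vector, and so selects a row of $M$. For Kaczmarz's method, $M=A$ and $y_k=x_k-x^*$, with $x^*$ the solution nearest to $x_0$. For coordinate descent, $M=A'$ and $y_k=Ax_k-b$. The rule that produces $w_k$ may be deterministic, random or adaptive. We let $n$ be the number of rows of $M$, and we assume that
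\begin{equation}\label{assumption}
MM'\text{ is invertible, with condition number at most }\kappa .
\end{equation}
Independence of the rows cannot be dropped. If the rows are normal to $N$ equally spaced lines in the plane, then the nonzero singular values of $M$ are equal, yet a sweep can remove only an $O(1/N)$ fraction of the squared error \cite[\S3]{OZ17}.

\begin{definition}[Round]
A round of length $N$ consists of $N$ consecutive iterations in which every row is selected at least once. We let $\delta(\kappa,N)$ be the largest number such that
\[
\norm{y_N}_2^2\le(1-\delta(\kappa,N))\norm{y_0}_2^2
\]
for every $M$ of any size satisfying \eqref{assumption}, every round of length $N$, and every $y_0\in\row(M)$.
\end{definition}

We use rounds in place of the stopping times of \cite{PJM21} because the Markovian and exploratory properties defined there do not, by themselves, force convergence. The rule that selects the first violated equation has both properties. Yet, for the rows $(1,0,0)$, $(1,1,0)$, $(0,0,1)$ and $y_0=(0,1,1)'$, it never selects the third row. A rule that repeats a fixed round also has both properties \cite[\S5.3]{PJM21}, so our slow examples belong to the class studied there.

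\section{Notation}
\label{section-notation}
Let $B=MM'$ and write $y=M'z$. Then $\norm{y}_2^2=\norm{z}_B^2:=z'Bz$, and we call $Bz=My$ the \emph{residual} of $z$. For a set of indices $S$, let $T_Sz$ be the unique vector that agrees with $z$ outside $S$ and whose residual vanishes on $S$. The map $T_S$ is a $B$-orthogonal projection, and selecting row $i$ in \eqref{recursion} amounts to applying $T_{\{i\}}$.

A \emph{schedule} of length $N$ is a list $W=(S_1,\ldots,S_N)$. It is \emph{covering} if every index lies in some $S_k$. We also write $W$ for the product $T_{S_N}\cdots T_{S_1}$. The reversed schedule, $W^*$, is the $B$-adjoint of $W$. With $z_0=z$ and $z_k=T_{S_k}z_{k-1}$, the \emph{loss} of $W$ at $z$ is
\begin{equation}
D_W(z)=\norm{z}_B^2-\norm{Wz}_B^2=\sum_{k=1}^N\norm{z_k-z_{k-1}}_B^2 .
\end{equation}
Its square root is a seminorm that is bounded by $\norm{\cdot}_B$. If $W$ is covering, then each entry of the residual vanishes at some step. Hence $\norm{Bz}_2^2\le N\sum_k\norm{B(z_k-z_{k-1})}_2^2$, which gives the classical estimate
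\begin{equation}\label{classical}
D_W(z)\ge\norm{z}_B^2/(\kappa N).
\end{equation}

A \emph{path} is a bounded, continuous, piecewise linear function on $\R$ with finitely many pieces. Its derivative is denoted by a dot. Given $\beta\in(0,1)$, let $d\mu=(t-s)^{-2-\beta}\,ds\,dt$ on $\{s<t\}$, let $\Delta f=f(t)-f(s)$, and define
\[
\ip{f}{g}=\int\Delta f\,\Delta g\,d\mu,\qquad [f]^2=\ip{f}{f}.
\]
For vector-valued paths, we sum over the coordinates. Thus, $[f]$ is the Sobolev seminorm of order $(1+\beta)/2$. By Plancherel's theorem, there is a $c_\beta>0$ with
\begin{equation}\label{fourier}
\ip{f}{g}=c_\beta\int_\R|\xi|^{\beta-1}\,\widehat{\dot f}(\xi)\,\overline{\widehat{\dot g}(\xi)}\,d\xi .
\end{equation}
Fourier inversion and the Cauchy--Schwarz inequality then give
\begin{equation}\label{morrey}
|f(t)-f(s)|^2\le C_\beta|t-s|^\beta[f]^2 .
\end{equation}

\section{Convergence of the Generic Selection Method}
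\label{section-upper}
A coordinate of $z$ moves only at steps that annihilate its residual. The following definition expresses this property in continuous time.

\begin{definition}[Complementary]
A pair of scalar paths $(f,g)$ is complementary if $\dot f g=0$ almost everywhere.
\end{definition}

Our main estimate says that complementary paths are nearly orthogonal when $\beta$ is close to one, regardless of how often $g$ returns to zero.

\begin{lemma}\label{lemma-hilbert}
If $(f,g)$ is complementary, then $|\ip{f}{g}|\le\cot(\pi\beta/2)\,[f][g]$.
\end{lemma}
\begin{proof}
Let $\theta=\pi\beta/2$. For a path $v$, define
\[
Hv(s,t)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{v(t+a)-v(s+a)}{a}\,da .
\]
For fixed $r=t-s$, this applies the Fourier multiplier $i\sgn\xi$ to $s\mapsto v(s+r)-v(s)$. Hence $\int(Hv)^2d\mu=[v]^2$. We need two further properties of $H$.

First, if $v$ vanishes outside an interval $I$, and $s,t$ lie outside its closure, then
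\begin{equation}\label{sign}
Hv(s,t)=\frac{t-s}{\pi}\int_I\frac{v(a)}{(a-s)(a-t)}\,da .
\end{equation}
Second, if $\dot v$ and $\dot h$ are supported on opposite sides of a point, then
\begin{equation}\label{phase}
\int\Delta h\,Hv\,d\mu=\mp\tan\theta\,\ip{h}{v},
\end{equation}
with the upper sign when $\dot h$ is on the right. To see this, use \eqref{fourier} with a convergence factor $e^{-\epsilon|\xi|}$. For $r>0$,
\[
\int_0^\infty\xi^{\beta-1}e^{(ir-\epsilon)\xi}\,d\xi=\Gamma(\beta)(\epsilon-ir)^{-\beta}\longrightarrow\Gamma(\beta)e^{i\theta}r^{-\beta}
\quad\text{as }\epsilon\downarrow0 .
\]
By dominated convergence, $\ip{h}{v}$ and $\int\Delta h\,Hv\,d\mu$ are therefore $\cos\theta$ and $\mp\sin\theta$ times the same quantity, $2c_\beta\Gamma(\beta)\iint\dot v(a)\dot h(b)|a-b|^{-\beta}\,da\,db$.

Now let $I$ be one of the finitely many components of $\{g\ne0\}$. On $I$, the path $f$ has a constant value $f_I$. Let $v_I=|g|\mathbf 1_I$. Let $h_I$ equal $-|f-f_I|$ to the left of $I$, zero on $I$, and $|f-f_I|$ to the right of $I$. We claim that
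\begin{equation}\label{calibration}
(|\Delta f|-\Delta h_I)\,Hv_I\ge0 .
\end{equation}
If $s$ or $t$ lies in the closure of $I$, the first factor is zero. If $s$ and $t$ lie on the same side of $I$, both factors are nonnegative, by the triangle inequality and \eqref{sign}. If they lie on opposite sides, both factors are nonpositive, for the same reasons.

Integrate \eqref{calibration}, and apply \eqref{phase} to the two halves of $h_I$. This gives
\[
\int|\Delta f|\,Hv_I\,d\mu\ge-\tan\theta\,\ip{|f-f_I|}{v_I}.
\]
Since $f-f_I$ vanishes on $I$,
\[
-\ip{|f-f_I|}{v_I}=\int_I\int_\R\frac{|g(s)|\,|f(t)-f_I|}{|t-s|^{2+\beta}}\,dt\,ds
\ge|\ip{f-f_I}{g\mathbf 1_I}|=|\ip{f}{g\mathbf 1_I}| .
\]
Summing over $I$, we obtain
\[
\tan\theta\,|\ip{f}{g}|\le\int|\Delta f|\,H|g|\,d\mu\le[f]\,[\,|g|\,]\le[f][g].\qedhere
\]
\end{proof}

Lemma \ref{lemma-hilbert} says nothing when $\beta\le1/2$. The next estimate covers small $\beta$, and we need it only for the limit $\kappa\to1$.

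\begin{lemma}\label{lemma-area}
There are finite constants $K_\beta$, with $\limsup_{\beta\downarrow0}\beta K_\beta\le2/\pi$, such that every complementary pair satisfies
$|\ip{f}{g}|\le K_\beta(1+K_\beta^2)^{-1/2}[f][g]$.
\end{lemma}
\begin{proof}
Let $u=f-g$ and $v=|g|$, and define
\[
\mathcal A(s,t)=\int_s^t\big\{(u-u(s))\dot v-(v-v(s))\dot u\big\}.
\]
This function is bounded, is $O((t-s)^2)$, and vanishes unless $[s,t]$ meets a fixed bounded interval. So $\mathcal I=\int|\mathcal A|\,d\mu$ is finite. Integrating by parts and using $v\dot f=0$, we find
\[
\mathcal A=(v(s)+v(t))\Delta f-v(s)g(t)+v(t)g(s).
\]
It follows that
\begin{equation}\label{pointwise}
(\Delta f)^2-(\Delta u)^2+(\Delta v)^2\le2|\mathcal A| .
\end{equation}
Indeed, if $g(s)g(t)\ge0$, the left side is $2\Delta f\Delta g$, while $\mathcal A=(v(s)+v(t))\Delta f$. If $g(s)g(t)<0$, the left side equals $2\sgn(g(t))\mathcal A$.

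To bound $\mathcal I$, cut $[s,t]$ into $m\ge2$ equal pieces. Let $U,V\in\R^m$ list the increments of $u,v$ over the pieces, and let $\mathcal A_j$ be the value of $\mathcal A$ on piece $j$. Then
\[
\mathcal A=\sum_j\mathcal A_j+U'JV,\qquad J_{ij}=\sgn(j-i).
\]
A change of variables gives $\int|\mathcal A_j|\,d\mu=m^{-1-\beta}\mathcal I$. Likewise, the squared increment of $u$ over $k$ consecutive pieces has integral $(k/m)^{1+\beta}[u]^2$. By polarization, $\int UU'd\mu=[u]^2\Sigma$ and $\int VV'd\mu=[v]^2\Sigma$, where
\[
\Sigma_{ij}=\tfrac12m^{-1-\beta}\big(|i-j+1|^{1+\beta}-2|i-j|^{1+\beta}+|i-j-1|^{1+\beta}\big).
\]
Expand $J$ in its singular value decomposition, and apply the Cauchy--Schwarz inequality to each term. With $\norm{J}_*$ the sum of the singular values, we obtain
\[
\mathcal I\le K_\beta[u][v],\qquad K_\beta:=\inf_{m\ge2}\frac{\norm{J}_*\norm{\Sigma}_2}{1-m^{-\beta}} .
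\]
The matrix $J$ is skew-circulant, with eigenvalues $i\cot((2l-1)\pi/(2m))$ for $l=1,\ldots,m$. Hence $\norm{J}_*\le\frac2\pi m(\log m+O(1))$. Also, $\Sigma\to I/m$ as $\beta\downarrow0$. Letting $\beta\downarrow0$ and then $m\to\infty$ shows that $\limsup\beta K_\beta\le2/\pi$.

Finally, \eqref{pointwise} gives $[f]^2\le[u]^2-[v]^2+2K_\beta[u][v]\le(1+K_\beta^2)[f-g]^2$. The same holds with $g$ replaced by any multiple of $g$. Minimizing over the multiple proves the lemma.
\end{proof}

A well-conditioned positive definite matrix cannot turn a vector through a large angle. Playing this fact against the two lemmas yields our rate of convergence.

\begin{theorem}\label{theorem-upper}
Let $\kappa>1$ and $\beta\in(0,1)$. Suppose that $\beta>\bar\alpha(\kappa)$, or that $K_\beta<2\sqrt\kappa/(\kappa-1)$. Then there is a $c=c(\kappa,\beta)>0$ such that, under \eqref{assumption}, every covering schedule $W$ of length $N$ satisfies
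\[
D_W(z)\ge cN^{-\beta}\norm{z}_B^2\quad\text{for all }z .
\]
In particular, $\delta(\kappa,N)\ge cN^{-\beta}$.
\end{theorem}
\begin{proof}
Let $c_1=2\sqrt\kappa/(\kappa+1)$. By Lemma \ref{lemma-hilbert} or Lemma \ref{lemma-area}, there is a $c_0<c_1$ such that $|\ip{f}{g}|\le c_0[f][g]$ for all complementary pairs. Scale $B$ so that its spectrum lies in $[1,\kappa]$, and write $D=D_W(z)$.

Let $F$ be the path that starts at $z_0$, moves linearly from $z_{k-1}$ to $z_k$ on $[k-\frac12,k]$ for $k=1,\ldots,N$, and is otherwise stationary. Let $F_+(t)=F(t+\frac12)$ and $G=BF_+$. On $[k-\frac12,k]$, only the coordinates of $F$ in $S_k$ move, and $G=Bz_k$ vanishes on $S_k$. So each pair $(F_i,G_i)$ is complementary, and
\begin{equation}\label{angle-one}
\ip{F}{G}\le c_0[F][G].
\end{equation}
On the other hand, $(B-I)(\kappa I-B)$ is positive semidefinite and $[F_+]=[F]$. This gives Kantorovich's inequality,
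\begin{equation}\label{angle-two}
\ip{F_+}{G}\ge\frac{[G]^2+\kappa[F]^2}{\kappa+1}\ge c_1[F][G].
\end{equation}
Let $E=F_+-F$. Subtracting \eqref{angle-one} from \eqref{angle-two} and using $[G]\le\kappa[F]$, we obtain $[G]\le\kappa[E]/(c_1-c_0)$.

On $[k-1,k]$, the path $E$ is a tent of height $z_k-z_{k-1}$, and it vanishes outside $[0,N]$. Therefore $\int\norm{E}_2^2\le D$ and $\int\Vert\dot E\Vert_2^2\le4D$. Hence
\[
\int_\R\norm{E(s+r)-E(s)}_2^2\,ds\le4D\min(1,r^2),
\]
and so $[E]^2\le8D/(1-\beta^2)$. Since $W$ is covering, each $G_i$ vanishes somewhere in $[0,N]$. By \eqref{morrey},
\[
\norm{z}_B^2\le\norm{Bz}_2^2=\norm{G(0)}_2^2\le C_\beta N^\beta[G]^2
\le\frac{8C_\beta\kappa^2}{(1-\beta^2)(c_1-c_0)^2}\,N^\beta D.\qedhere
\]
\end{proof}

\section{Slow Convergence of Periodic Methods}
\label{section-lower}
We now construct schedules that move the iterate a long way with little loss. The construction is recursive. At each level, the previous schedule is run forward and backward $p$ times, and these runs push a new group of coordinates in a common direction.

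Throughout this section, fix $\kappa>1$ and $0<\beta<\alpha(\kappa)$. Since $\sin(\pi\alpha(\kappa)/2)=(\kappa-1)/(\kappa+1)$, we can choose $\theta\in(\pi\beta/2,\pi/2)$ and $\eta>0$ such that
\begin{equation}\label{parameters}
\rho:=\sin\theta+4\eta<1\qquad\text{and}\qquad(1+2\eta^2)\frac{1+\rho}{1-\rho}\le\kappa .
\end{equation}
Let $\gamma=\theta/\pi$ and $\sigma=(1-\rho)^{-1/2}$. Note that $\eta<1/4$ and $\beta<2\gamma<1$.

The first lemma supplies the new group of coordinates. It has $p$ orthogonal inputs $\phi_j$, whose responses $v_j$ add up to a vector of length at least of order $p^{1/2+\gamma}$.

\begin{lemma}\label{lemma-circulant}
For each integer $p\ge2$, there are a symmetric matrix $B_\circ$ of order $4p$ with unit diagonal and $\norm{B_\circ-I}_2\le\sin\theta$, index sets $R_1,\ldots,R_p$, and vectors $v_j,\phi_j$ supported on $R_j$, with the following properties.
\begin{enumerate}
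\item For each index $i$, the set $\{j:i\in R_j\}$ is an interval, possibly empty.
\item The $\phi_j$ are orthogonal and have norm at most $\sqrt2$. Moreover, $B_\circ v_j=\phi_j$ on $R_j$, and $\phi_j'v_j=2\cos\theta$.
\item The entries of each $v_j$ sum to $2\lambda_p$, where $\lambda_p\ge c_\gamma p^\gamma$ and $c_\gamma>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $(1-\omega)^{-\gamma}=\sum_{k\ge0}a_k\omega^k$, so that $a_0=1$, $a_k>0$ and $a_k\sim k^{\gamma-1}/\Gamma(\gamma)$. Let
\[
q(\omega)=\sum_{k=0}^{p-1}(1-k/p)a_k\omega^k,\qquad\lambda_p=q(1)\ge c_\gamma p^\gamma .
\]
On the unit circle, $(1-\omega)^{-\gamma}$ is integrable and takes values in the closed convex set
$\{\zeta:|\arg\zeta|\le\theta/2,\ \mathrm{Re}\,\zeta\ge2^{-\gamma}\cos(\theta/2)\}$.
Its Fej\'er mean $q$ takes values in the same set.

Let $Q$ be the circulant matrix obtained by applying $q$ to the cyclic shift $e_j\mapsto e_{j+1}$ of $\R^{2p}$. Then $Q$ is invertible, and $Q(Q')^{-1}$ has eigenvalues $e^{i\varphi}$ with $|\varphi|\le\theta$. For such $\varphi$, we have $|\cos\theta-e^{i\varphi}|\le\sin\theta$. So the circulant $X=(\cos\theta)I-Q(Q')^{-1}$ has norm at most $\sin\theta$. Since circulants commute,
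\[
B_\circ:=\begin{pmatrix}I&X\\X'&I\end{pmatrix}
\quad\text{satisfies}\quad
B_\circ\begin{pmatrix}Q\\Q'\end{pmatrix}=\cos\theta\begin{pmatrix}Q'\\Q\end{pmatrix}.
\]
For $j=1,\ldots,p$, let $v_j=(Qe_j,Q'e_j)$, let $R_j$ be its support, and let $\phi_j=\cos\theta\,(e_j,e_j)$. Modulo $2p$, the supports of $Qe_j$ and $Q'e_j$ are $\{j,\ldots,j+p-1\}$ and $\{j-p+1,\ldots,j\}$. They meet only at $j$, where both entries equal one. This proves (2) and (3). The set in (1) is the intersection of $\{1,\ldots,p\}$ with an arc of $p$ residues modulo $2p$, so it is an interval.
\end{proof}

The next definition records what is carried from one level to the next.

\begin{definition}[Amplifier]
An amplifier consists of a symmetric matrix $B$, a schedule $W$ and a unit vector $\ell$ such that
\begin{equation}\label{margin}
|z'(B-I)z|\le\rho\norm{z}_2^2-2\eta(\ell'z)^2\quad\text{for all }z,
\end{equation}
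and such that the diagonal entries of $B$ lie in $[1,1+2\eta^2]$ and equal one on the support of $\ell$. It has gain $P$ if some $z$ satisfies $D_W(z)\le1$ and $|\ell'(Wz-z)|\ge P$. Its order is that of $B$, and its length is that of $W$.
\end{definition}

By \eqref{margin}, the spectrum of $B$ lies in $[1-\rho,1+\rho]$, and $|\ell'z|\le\sigma\norm{z}_B$. We first start the recursion.

\begin{lemma}\label{lemma-base}
There are amplifiers of arbitrarily large gain.
\end{lemma}
\begin{proof}
On vectors $(d,x)\in\R^p\times\R^{4p}$, let $B$ have the quadratic form
\[
(1+2\eta^2\cos\theta)\norm{d}_2^2+x'B_\circ x-2\eta\sum_jd_j\phi_j'x .
\]
This differs from $\norm{d}_2^2+\norm{x}_2^2$ by at most $2\eta\norm{d}_2^2+(\sin\theta+2\eta)\norm{x}_2^2$. So \eqref{margin} holds when $\ell$ is the normalized all-ones vector of the $x$ block. The condition on the diagonal is clear.

Let $S_j$ consist of $R_j$ and the index of $d_j$, and let $u_j=(e_j,\eta v_j)$. By Lemma \ref{lemma-circulant}(2), $Bu_j$ vanishes on $R_j$ and equals one at $d_j$. In particular, $\norm{u_j}_B=1$. We choose $z$, by prescribing $Bz$, so that $B(z+u_1+\cdots+u_j)$ vanishes on $S_j$ for every $j$. This is possible because it imposes at most one condition on each entry of $Bz$. Indeed, $d_j$ occurs in only one set, while an index of $x$ occurs in consecutive sets, over which its residual does not change.

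The steps of $W=(S_1,\ldots,S_p)$ from $z$ are then $u_1,\ldots,u_p$. So $D_W(z)=p$ and $\ell'(Wz-z)=\eta\sqrt p\,\lambda_p$. Dividing $z$ by $\sqrt p$ gives gain $\eta\lambda_p$, which is unbounded in $p$.
\end{proof}

The recursive step drives all $p$ inputs with a single amplifier. Coupling that amplifier directly to $p$ coordinates would force each coupling to be of size $p^{-1/2}$, which would cancel the gain. We avoid this by routing it through the columns of a Hadamard matrix.

\begin{lemma}\label{lemma-step}
Let $p\ge2$ be a power of two such that $\Lambda:=\eta^3\lambda_p/6\ge1$. If there is an amplifier of order $n$, length $T$ and gain $P\ge4\sigma p$, then there is one of order $n+8p$, length $2pT$ and gain $\Lambda P$.
\end{lemma}
\begin{proof}
Let $(B,W,\ell)$ be the given amplifier.

\emph{Step 1: a nearly reversible run.} The operator $\Pi=I-W^*W$ is $B$-self-adjoint with spectrum in $[0,1]$, and $D_W(z)=z'B\Pi z$. Take a vector that exhibits the gain, and let $z_*$ be its spectral component for the eigenvalues of $\Pi$ in $[0,p^{-2}]$. The discarded component has $B$-norm at most $p$, so it contributes at most $2\sigma p\le P/2$ to the gain. With $u_*=Wz_*-z_*$, we therefore have
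\begin{equation}\label{reversible}
\begin{gathered}
|\ell'u_*|\ge P/2,\qquad\norm{W^*Wz_*-z_*}_B\le1/p,\\
D_{W^*}(Wz_*)=z_*'B\Pi(I-\Pi)z_*\le D_W(z_*)\le1 .
\end{gathered}
\end{equation}

\emph{Step 2: the new matrix.} Let $h_0,\ldots,h_p$ be distinct columns of the orthogonal Sylvester--Hadamard matrix of order $2p$, with $h_0$ the constant column. For $j\ge1$, let $k_j=(h_0+h_j)/2$, and let $\mathcal K_j$ be its support. Then $k_j=h_0=h_j$ on $\mathcal K_j$, and $h_0'k_j=h_j'k_j=1/2$.

The new variables are $Z=(z,s,d,x)\in\R^n\times\R^{2p}\times\R^{2p}\times\R^{4p}$, where $d$ has entries $d_j^+$ and $d_j^-$ for $j=1,\ldots,p$. Define $\tilde B$ by
\begin{align*}
Z'\tilde BZ={}&z'Bz+\tfrac{\eta^2}2(\ell'z)^2+\big(1+\tfrac{\eta^2}2\big)\norm{s}_2^2+(1+2\eta^2\cos\theta)\norm{d}_2^2+x'B_\circ x\\
&+2\eta(\ell'z)h_0's+2\eta\sum_j(d_j^++d_j^-)h_j's-2\eta\sum_j(d_j^+-d_j^-)\phi_j'x .
\end{align*}
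The three cross terms are bounded by $2\eta|\ell'z|\norm{s}_2$, $2\sqrt2\eta\norm{d}_2\norm{s}_2$ and $4\eta\norm{d}_2\norm{x}_2$. Since $\eta<1/4$,
\begin{align*}
|Z'(\tilde B-I)Z|\le{}&|z'(B-I)z|+2\eta(\ell'z)^2+3\eta\norm{s}_2^2\\
&+4\eta\norm{d}_2^2+(\sin\theta+2\eta)\norm{x}_2^2 .
\end{align*}
By \eqref{parameters} and \eqref{margin}, the right side is at most $\rho\norm{Z}_2^2-2\eta\norm{x}_2^2$. So $\tilde B$ satisfies \eqref{margin} with $\tilde\ell$ the normalized all-ones vector of the $x$ block. It also satisfies the condition on the diagonal.

\emph{Step 3: running the old schedule inside the new system.} Let $O_j^\pm$ consist of the indices $\mathcal K_j$ of $s$, the index of $d_j^\pm$, and the indices $R_j$ of $x$. For $u\in\R^n$ and $a=\ell'u$, let $L_j^\pm u$ be the vector with
\[
z=u,\qquad s=-\eta ak_j,\qquad d_j^\pm=\tfrac12\eta^2a,\qquad x=\pm\tfrac12\eta^3av_j,
\]
and with all other entries of $d$ equal to zero. Its residual $\tilde BL_j^\pm u$ equals
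\begin{align*}
Bu+\tfrac12\eta^2a\ell-\tfrac12\eta^2a\ell&=Bu&&\text{on the $z$ block},\\
\big({-(1+\tfrac12\eta^2)}+1+\tfrac12\eta^2\big)\eta ak_j&=0&&\text{on }\mathcal K_j,\\
\tfrac12(1+2\eta^2\cos\theta)\eta^2a-\tfrac12\eta^2a-\eta^4a\cos\theta&=0&&\text{at }d_j^\pm,\\
\pm\tfrac12\eta^3a(B_\circ v_j-\phi_j)&=0&&\text{on }R_j .
\end{align*}
In particular, $\Vert L_j^\pm u\Vert_{\tilde B}=\norm{u}_B$.

For a schedule $V$ of the old system, let $V[O_j^\pm]$ be the schedule obtained by adjoining $O_j^\pm$ to each of its sets. Suppose that the residual of $Z$ equals $B\zeta$ on the $z$ block and vanishes on $O_j^\pm$. By the four identities above, the step with set $S\cup O_j^\pm$ adds $L_j^\pm(T_S\zeta-\zeta)$ to $Z$, after which the supposition holds with $T_S\zeta$ in place of $\zeta$. By induction,
\begin{equation}\label{simulation}
V[O_j^\pm]Z=Z+L_j^\pm(V\zeta-\zeta),\qquad D_{V[O_j^\pm]}(Z)=D_V(\zeta).
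\end{equation}

\emph{Step 4: the new schedule.} Let $V_j$ be $W[O_j^+]$ followed by $W^*[O_j^-]$, and let $\tilde W$ run $V_1,\ldots,V_p$ in turn. Its length is $2pT$. We compare its iterates with the reference points
\[
Z_{j-1/2}=Z_{j-1}+L_j^+u_*,\qquad Z_j=Z_{j-1/2}-L_j^-u_*,\qquad j=1,\ldots,p .
\]
The vector $Z_j-Z_{j-1}$ has $z=0$, $s=0$, $d^++d^-=0$ and $x=\eta^3(\ell'u_*)v_j$. Hence its residual vanishes on the $z$ and $s$ blocks.

We choose $Z_0$ by prescribing its residual. Take $Bz_*$ on the $z$ block and zero on the $s$ block; every $Z_j$ then has this residual on these two blocks. Any other index belongs to a consecutive run of the sets $O_1^+,O_1^-,\ldots,O_p^+,O_p^-$, by Lemma \ref{lemma-circulant}(1). By Step 3, its residual does not change during the corresponding moves. We choose its initial residual so that it is zero throughout those moves.

With this choice, \eqref{simulation} applies to $Z_{j-1}$ and $O_j^+$ with $\zeta=z_*$, and to $Z_{j-1/2}$ and $O_j^-$ with $\zeta=Wz_*$. So $V_jZ_{j-1}=Z_j+L_j^-(W^*Wz_*-z_*)$, and \eqref{reversible} gives
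\[
\norm{V_jZ_{j-1}-Z_j}_{\tilde B}\le1/p,\qquad D_{V_j}(Z_{j-1})\le2 .
\]
Each $V_j$ is a contraction, so $V_j\cdots V_1Z_0$ is within $j/p\le1$ of $Z_j$ in the $\tilde B$-norm. Since the square root of the loss is a seminorm bounded by this norm,
\[
D_{\tilde W}(Z_0)\le p(\sqrt2+1)^2\le6p .
\]
Moreover, by Lemma \ref{lemma-circulant}(3),
\[
|\tilde\ell'(\tilde WZ_0-Z_0)|\ge\eta^3|\ell'u_*|\sqrt p\,\lambda_p-\sigma\ge3\sqrt p\,\Lambda P-P/8 .
\]
Dividing $Z_0$ by $\sqrt{6p}$ gives gain at least $(3/\sqrt6-1/8)\Lambda P\ge\Lambda P$.
\end{proof}

We now iterate Lemma \ref{lemma-step} and replace each set by single rows.

\begin{theorem}\label{theorem-lower}
Let $\kappa>1$ and $0<\beta<\alpha(\kappa)$. There is a $C=C(\kappa,\beta)$ with the following property. For every sufficiently large $N$, there are a square matrix $M$ of order $n\le C\log N$, with unit rows and satisfying \eqref{assumption}, a round of length $N$, and a vector $y_0\ne0$, such that repeating the round in \eqref{recursion} gives
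\[
\norm{y_{kN}}_2^2\ge(1-CN^{-\beta})^k\norm{y_0}_2^2\quad\text{for all }k\in\mathbb N .
\]
\end{theorem}
\begin{proof}
Since $2\gamma>\beta$, we can fix a power of two $p\ge2$ with $\Lambda^2\ge(3p)^\beta$. By Lemmas \ref{lemma-base} and \ref{lemma-step}, for each $j$ there is an amplifier of order $n_j=n_0+8pj$, length $N_j=N_0(2p)^j$ and gain $4\sigma p\Lambda^j$. Let $z$ exhibit this gain, so that $D_W(z)\le1$ and $\norm{Wz-z}_B\ge2\Lambda^j$.

Delete the indices that $W$ never uses. That is, pass to the principal submatrix of $B$ on the remaining indices, and replace $z$ by the vector that has the same residual on them. The steps and their norms do not change, and $W$ is now covering. Because $\norm{Wz-z}_B\le2\norm{z}_B$, we have $\norm{z}_B\ge\Lambda^j$. With $\epsilon=\Lambda^{-2j}$, the operator norm of $W$ thus satisfies $\norm{W}_B\ge\norm{W}_B^2\ge1-\epsilon$.

For a set $S$, let $U_S$ be the product of the $T_{\{i\}}$ over $i\in S$, each taken once. It fixes the range of $T_S$. The $B$-orthogonal complement of this range consists of the vectors supported on $S$, where $U_S$ acts as a covering schedule for a principal submatrix of $B$. By \eqref{classical},
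\[
\norm{U_S^r-T_S}_B\le\exp\big({-r/(2\kappa n_j)}\big).
\]
Take $r=\lceil2\kappa n_j\log(N_j/\epsilon)\rceil$, and replace each $T_S$ in $W$ by $U_S^r$. The result is a covering schedule $V$ of singletons with $\norm{V}_B\ge1-2\epsilon$.

Our round is $V$ followed by $V^*$, and we start from a leading eigenvector of $V^*V$. For large $j$, each repetition multiplies the squared norm by $\norm{V}_B^4\ge1-8\epsilon$. The length of the round is at most $2N_jn_jr=O(j^3(2p)^j)$, and hence at most $C_1(3p)^j$ for a constant $C_1$. Given $N$, take the largest $j$ with $C_1(3p)^j\le N$. Extend the round to length $N$ by repeating its last index, which has no effect. Then $n_j=O(\log N)$ and $\epsilon\le(3p)^{-j\beta}\le(3pC_1/N)^\beta$.

Finally, let $M$ be $B^{1/2}$ with its rows normalized. Normalizing does not change \eqref{recursion}, and it multiplies the condition number of $MM'$ by at most $1+2\eta^2$. So \eqref{assumption} follows from \eqref{parameters}.
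\end{proof}

Together, the two theorems confine the worst-case exponent to a short interval.

\begin{corollary}\label{corollary-exponent}
Let $\kappa>1$, and let $a(\kappa)$ be any limit point of $\log(1/\delta(\kappa,N))/\log N$ as $N\to\infty$. Then
\[
\alpha(\kappa)\le a(\kappa)\le\bar\alpha(\kappa)<\alpha(\kappa+5).
\]
Moreover,
\[
a(\kappa)\sim\frac{\kappa-1}\pi\ \text{ as }\kappa\to1,\qquad
a(\kappa)=1-\frac4{\pi\sqrt\kappa}+O(\kappa^{-3/2})\ \text{ as }\kappa\to\infty .
\]
\end{corollary}
\begin{proof}
The bounds on $a(\kappa)$ are Theorems \ref{theorem-lower} and \ref{theorem-upper}. The strict inequality follows from $(\kappa+1)^2/\kappa<\kappa+3<(\kappa+4)^2/(\kappa+5)$. As $\kappa\to\infty$, both $\alpha$ and $\bar\alpha$ have the stated expansion. As $\kappa\to1$, we have $\alpha(\kappa)\sim(\kappa-1)/\pi$. For fixed $\epsilon>0$ and $\kappa$ close to one, Lemma \ref{lemma-area} shows that $\beta=(1+\epsilon)(\kappa-1)/\pi$ satisfies $K_\beta<2\sqrt\kappa/(\kappa-1)$. So $a(\kappa)\le\beta$ by Theorem \ref{theorem-upper}.
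\end{proof}

\section{Applications}
\label{section-applications}
We now translate these results into statements about particular solvers. Each statement applies to both row-action and column-action methods under \eqref{assumption}, with $\kappa>1$ fixed.

\subsection{Essentially Cyclic}
A rule is essentially cyclic with period $N$ if every $N$ consecutive iterations form a round. By \eqref{classical}, such a rule reduces $\norm{y_k}_2$ by a factor $\epsilon$ within $O(N^2\log(1/\epsilon))$ iterations. The correct power of $N$ is smaller.

\begin{proposition}
Let $\epsilon\in(0,1/2]$. If $\bar\alpha(\kappa)<\beta<1$, every essentially cyclic rule with period $N$ reaches $\norm{y_k}_2\le\epsilon\norm{y_0}_2$ within $O(N^{1+\beta}\log(1/\epsilon))$ iterations. If $0<\beta<\alpha(\kappa)$ and $N$ is large, some system, starting point and rule of period $N$ need $\Omega(N^{1+\beta}\log(1/\epsilon))$ iterations. The constants depend only on $\kappa$ and $\beta$.
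\end{proposition}
\begin{proof}
For the first claim, apply Theorem \ref{theorem-upper} to consecutive rounds. For the second, the rule in Theorem \ref{theorem-lower} is essentially cyclic with period $N$, and it needs $\Omega(N^\beta\log(1/\epsilon))$ rounds.
\end{proof}

For example, matrices $M$ with condition number at most $10$ correspond to $\kappa=100$. For them, the best power of $N$ lies between $1.873$ and $1.876$.

\subsection{Random, Adaptive and Grouped}
Theorem \ref{theorem-upper} holds for each realization of a rule, so it needs no independence or Markov property. Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time at which the iterations since $\tau_k$ form a round.

\begin{proposition}
Suppose that, for each $k$, the conditional expectation of $\tau_{k+1}-\tau_k$ given the history up to $\tau_k$ is at most $N$. If $\bar\alpha(\kappa)<\beta<1$, then
\[
\mathbb E\norm{y_{\tau_k}}_2^2\le\big(1-c(\kappa,\beta)N^{-\beta}\big)^k\norm{y_0}_2^2,
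\]
and $y_k\to0$ with probability one.
\end{proposition}
\begin{proof}
Apply Theorem \ref{theorem-upper} to each round, and then the conditional Jensen inequality to the convex function $t^{-\beta}$. The last claim follows because $\norm{y_k}_2$ is nonincreasing.
\end{proof}

Theorem \ref{theorem-upper} also allows arbitrary, overlapping sets. So, if a solver loads groups of rows into memory and solves each group exactly, the same bounds hold with $N$ counting loads.

\subsection{Determinant Estimates}
Consider a product of projections onto hyperplanes with unit normals, with repetitions allowed. The extension of Meany's inequality in \cite{PJM19} (see \cite[Theorem 4.1]{PJM21}) bounds its squared norm on the span of the normals by $1-\min\det(G'G)$. Here the columns of $G$ range over the maximal linearly independent sets of normals. For unit rows satisfying \eqref{assumption}, every round therefore removes at least the fraction $\det(MM')\ge\kappa^{-n}$ of the squared error.

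It follows that any example as slow as the one in Theorem \ref{theorem-lower} has $n\ge(\beta\log N-\log C)/\log\kappa$. Thus, our examples have the smallest possible order, up to a constant factor. Conversely, they satisfy $n\le C\log N$, so they remove a fraction of at most $Ce^{-\beta n/C}$ per round. Hence, for no $\kappa>1$ can the determinant be replaced by a bound that ignores the length of the round and decays subexponentially in $n$.

\section{Conclusion}
\label{section-conclusion}
For linearly independent rows with a fixed bound $\kappa>1$ on the condition number, we showed that revisiting equations costs, in the worst case, a fractional power of the length of a round. Every dimension-free rate must lose the exponent $\alpha(\kappa)$, and any exponent above $\bar\alpha(\kappa)$ suffices. These results are asymptotic in $N$, and we have not tried to control their constants, which are large. We conjecture that $\delta(\kappa,N)=N^{-\alpha(\kappa)+o(1)}$ for every $\kappa>1$. By the proof of Theorem \ref{theorem-upper}, this would follow if the cotangent in Lemma \ref{lemma-hilbert} could be replaced by a cosine.

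\end{document}
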